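# Error-Free Retrieval of Extensively Many Patterns in Driven Oscillator Neural Networks with a Standard Hebb Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ identical phase oscillators that interact pairwise through the Hebb matrix of $p$ random binary patterns and receive a common, pattern-independent drive. Known error-free capacities of pairwise Hebbian phase networks are of order $N/\log N$. We prove that the capacity becomes linear in $N$ when the coupling function is suitably asymmetric and the drive, a piecewise smooth waveform with a jump, is matched to it.

For sine coupling with a phase lag in the repulsive range, an $N$-independent drive restores every bit at sufficiently small loading rates $\alpha=p/N$. The cue must carry a fixed alternating phase offset, and may contain a small positive fraction of arbitrary errors. With a shaped coupling function, no offset is needed and every $\alpha<1/2$ is attained. The residual error rate is then $O(M^{-1/2})$ for drive strength $M$, and is exactly zero when $M\ge CN^2$. For this family of networks, at such drive strengths, the threshold $1/2$ is sharp.

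## I. Introduction

An oscillator network can store a bit as a phase, $0$ or $\pi$, and can learn such bits by the Hebb rule. One would like it to hold a number of patterns proportional to its size, and to return them without errors. These two requirements have been hard to meet together.

Aonishi [1] analyzed the network with sine coupling by a self-consistent signal-to-noise method. He obtained the capacity $\alpha_c=0.042$, with an overlap of only $0.69$ at that point, and found numerically that perfect memory states are unstable for $p>2$. Hölzel and Krischer [2] showed that orthogonal patterns lie in a common degenerate attracting set. Aonishi also observed that the shape of the coupling function affects the capacity, and left open whether shaping can act like a nonmonotonic output function in the Hopfield model.

Nishikawa, Lai and Hoppensteadt [3] stabilized the patterns by a pattern-independent second-harmonic term. Their error-free capacity is of order $N/\log N$, as for the Hopfield model [4]. Larger capacities have since been obtained with many-body interactions [5,6], or with memories encoded in the locked states of special graphs [7]; see [8] for a survey. We know of no earlier proof of error-free retrieval at a positive loading rate for phase oscillators with pairwise Hebbian coupling.

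In this paper we prove such retrieval for oscillators under a common drive. Bits are read by thresholding the phases. Stability alone would then mean little, because a strong drive can freeze every binary state. We therefore require the network to correct an extensive number of arbitrarily placed errors, for all patterns simultaneously.

Theorem 1 achieves this at small loading rates, with lagged sine coupling, a fixed drive and offset cues. Theorem 2 reaches every $\alpha<1/2$ by shaping the coupling function. Its error rate is arbitrarily small for $N$-independent functions, and zero for drives of strength at least $CN^2$. Theorem 3 shows that these strongly driven networks fail above $1/2$. For comparison, the predicted capacities with errors allowed are $0.042$ for the undriven sine network and $0.138$ for the Hopfield model [9].

The mechanism is an exact cancellation of the cross-talk noise. This idea comes from nonmonotonic neural networks, where it was studied by simulation, by a geometric analysis of equilibria, and by signal-to-noise theory [10–12]. It also appears in networks of excitatory–inhibitory pairs [13]. The number $1/2$ is Wendel's threshold [14] for a random linear system to have a positive solution. Our contribution is to realize the cancellation with one phase per unit and phase-difference interactions, and to prove that the dynamics reaches it from a corrupted cue.

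## II. Analysis of a driven network with a sine coupling function

Weakly coupled oscillators under a common periodic input obey the phase equation [8]

$$
\dot\phi_i=f(\phi_i)-\sum_{j=1}^N J_{ij}\,g(\phi_i-\phi_j),\qquad 
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu . \tag{1}
$$

Here $\xi_i^\mu=\cos\theta_i^\mu$, and the $\theta_i^\mu$ are independent and uniform on $\{0,\pi\}$. The model of [1] is the case $f=0$. We take $g(\phi+\pi)=-g(\phi)$ and $f(\phi+\pi)=f(\phi)$, so the drive favors neither bit. The number of errors relative to pattern $\mu$ is

$$
\operatorname{err}^\mu(t)=\#\{i:\ \xi_i^\mu\cos\phi_i(t)\le0\}.
$$

Our drives have one upward jump per period. A *solution* is an absolutely continuous curve that satisfies (1) almost everywhere, where $f$ may take either one-sided value at a jump. Since $f$ is a continuous function plus an increasing step function, solutions exist [15], and they are global because $f$ is bounded. Our statements hold for every solution. We use repeatedly that $\dot\phi_i=0$ at almost every time at which $\phi_i$ equals a given value.

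To study one pattern, relabel it as $\mu=1$ and put

$$
\psi_i=\phi_i-\theta_i^1,\qquad X_{i\nu}=\xi_i^1\xi_i^\nu/\sqrt N,\qquad K=XX^T .
$$

Then $\psi$ satisfies (1) with $K$ in place of $J$. The first column of $X$ is $\mathbf 1/\sqrt N$, and its other entries have independent signs. Index sets used as subscripts denote restrictions, and $X_S$ is the submatrix with rows in $S$. We write $\|\cdot\|$ for Euclidean and operator norms.

Fix $0<\sigma<\pi/2$, put $\ell=\sigma/4$, and let

$$
\begin{aligned}
g(\phi)&=\sin(\phi+\pi+\sigma),\\
f(\phi)&=-\cos\ell\,|\sin(\phi+\sigma)|-(\phi-2\ell)_++(-2\ell-\phi)_+ ,\qquad -3\ell<\phi<\pi-3\ell .
\end{aligned} \tag{2}
$$

**Theorem 1.** *For the network (1), (2) there are $\alpha_0,\delta,c,C>0$, depending only on $\sigma$, such that the following holds with probability tending to one if $p\le\alpha_0N$. For every $\mu$, every solution with*

$$
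\sum_i|\phi_i(0)-\theta_i^\mu-(-1)^i\ell|^2\le\delta N
$$

*converges to an equilibrium and satisfies $\operatorname{err}^\mu(t)\le CNe^{-ct}$. In particular, all bits are correct at all times $t>c^{-1}\log(CN)$.*

The offset $(-1)^i\ell$ does not depend on the patterns. The hypothesis allows any $\delta N/\pi^2$ bits of the cue to be reversed.

*Proof.* Let $n(\psi)=(\cos\psi,\sin\psi)$, and define vectors in $\mathbb R^2$ by

$$
m_\nu=\sum_jX_{j\nu}n(\psi_j)-\delta_{\nu1}\sqrt N(\cos\ell,0),\qquad w_i=\sum_\nu X_{i\nu}m_\nu .
$$

Equation (1) becomes

$$
\dot\psi_i=F(\psi_i)-n'(\psi_i+\sigma)\cdot w_i,\qquad F(\psi)=f(\psi)+\cos\ell\,\sin(\psi+\sigma). \tag{3}
$$

The function $F$ equals $-2\ell-\psi$ on $(-3\ell,-2\ell)$, vanishes on $[-2\ell,2\ell]$, and is at most $-(\psi-2\ell)$ on $(2\ell,\pi-3\ell)$. On the remaining half circle it is at most $\max(\ell-\sin2\ell,-\ell)<0$.

Define

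$$
U(\psi)=\tfrac12(\psi-2\ell)_+^2+\frac{(2\pi-5\ell)^2}{2\ell^2}(-2\ell-\psi)_+^2,\qquad -3\ell\le\psi\le2\pi-3\ell .
$$

This is a Lipschitz function on the circle, and

$$
U'F\le-cU,\qquad F^2+U'^2\le CU. \tag{4}
$$

At $-3\ell$, where $U$ has a corner, we take $U'$ from the same side as $F$.

Put $Q=\operatorname{diag}(\sin^{-2}\ell,\cos^{-2}\ell)$ and $B(\psi)=Qn'(\psi)n'(\psi+\sigma)^T$. The matrix $\frac12[B(\ell)+B(-\ell)]$ is the rotation by $-\sigma$, so its symmetric part is $\cos\sigma\,\mathrm{Id}$. For

$$
L=\tfrac12\sum_\nu m_\nu\cdot Qm_\nu+\sum_iU(\psi_i)
$$

we obtain

$$
\dot L=\sum_i\Big[-w_i\cdot B(\psi_i)w_i+U'F+F\,Qw_i\cdot n'(\psi_i)-U'\,n'(\psi_i+\sigma)\cdot w_i\Big], \tag{5}
$$

with $F$ and $U'$ evaluated at $\psi_i$.

The singular values of a $k\times p$ matrix of independent signs lie within $C(\sqrt p+t)$ of $\sqrt k$, except with probability $2e^{-t^2}$ [16, Theorem 4.6.1]. Fix a small $\epsilon<\ell$. A union bound gives $\kappa>0$ such that, for any $\epsilon_0\le\epsilon$ and all sufficiently small $\alpha_0$, with probability tending to one,

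$$
\|X_S\|\le\epsilon\quad\text{for all }|S|\le\kappa N,\qquad 
\|X_\pm^TX_\pm-\tfrac12\mathrm{Id}\|\le\epsilon_0 . \tag{6}
$$

Here $X_\pm$ consist of the even and the odd rows. These conditions do not depend on which pattern is labeled 1.

Let $\omega_i=(-1)^i\ell$. As long as $\|\psi-\omega\|^2\le\epsilon^2\kappa N$, the set $S=\{i:|\psi_i-\omega_i|>\epsilon\}$ has at most $\kappa N$ elements. Then $\|w_S\|\le\epsilon\|m\|$, and $F=U'=0$ outside $S$. Replacing $B(\psi_i)$ by $B(\omega_i)$ in (5) costs at most $C\epsilon\|m\|^2$. By (4) and (6), for small $\epsilon$,

$$
\dot L\le-(\cos\sigma-C\epsilon)\|m\|^2-c\sum_iU+C\epsilon\|m\|\Big(\sum_iU\Big)^{1/2}\le-c'L .
$$

Also $\|\dot\psi\|\le C\sqrt L$, so the total displacement is at most $C\sqrt{L(0)}$.

By (6), $\|m\|\le2\epsilon_0\sqrt N$ at $\psi=\omega$. Hence $L(0)\le C(\epsilon_0^2+\delta)N$. If $\epsilon_0$ and $\delta$ are small, the bound on $\|\psi-\omega\|$ is therefore never reached. Thus $L$ decays exponentially for all time, and $\psi$ converges to a point with $L=0$, which is an equilibrium by (3). Each wrong bit contributes at least $\frac12(\pi/2-2\ell)^2$ to $L$, which bounds the number of errors. ∎

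In the final state the overlap with the recalled pattern is exactly $\cos\ell$, and all other overlaps are exactly zero. The asymmetry $\sigma>0$ keeps $F$ negative near $\pi$, so a wrong oscillator keeps rotating until it is correct.

## III. Memory capacity with a shaped coupling function

With sine coupling, two overlaps must be cancelled for each pattern. We now use a coupling function for which one is enough. Take parameters

$$
0<4a<1<\beta-a,\quad b>\beta+a,\quad 0<\eta\le1,\quad \lambda\ge\log(b/a),\quad M\ge1 .
$$

Let $I=[\lambda^{-1}\log a,\ \lambda^{-1}\log b]$. This interval contains $0$ and has length $|I|\le1$. The circle consists of two closed *arcs*, $I$ and $I+\pi$, and two open *gaps*.

Let $g$ be any smooth function with $g(\phi+\pi)=-g(\phi)$ and

$$
g(\phi)=\lambda^{-1}e^{-\lambda\phi}\qquad\text{for }|\phi|\le|I|. \tag{7}
$$

Define a convex function $h$ on $\mathbb R$, and the drive on $I$, by

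$$
h(x)=\frac\eta2\operatorname{dist}(x,[3a,\beta])^2+\frac M2(2a-x)_+^2,\qquad 
f(\phi)=\frac{1-h'(e^{\lambda\phi})}{\lambda e^{\lambda\phi}} . \tag{8}
$$

On the gaps, let $f$ be constant and equal to its value at the lower end of $I$. This value is at least $M/\lambda$, and we call $M$ the drive strength. The jumps of $f$ are at the upper ends of the arcs.

**Theorem 2.** *Let $0<\alpha<1/2$ and $p=\lfloor\alpha N\rfloor$. There are $a,\beta,b,\eta$, depending only on $\alpha$, such that for every $\lambda$ and $g$ as above there exist $\delta,c_*,C_*,M_0>0$ with the following property. For any sequence $M=M_N\ge M_0$, with probability tending to one, for every $\mu$ and every solution of (1), (7), (8) with $\sum_i|\phi_i(0)-\theta_i^\mu|^2\le\delta N$,*

$$
\operatorname{err}^\mu(t)\le\#\{i:\phi_i(t)-\theta_i^\mu\notin I\}\le C_*N\big(e^{-c_*t}+M^{-1/2}\big),\qquad t\ge0 . \tag{9}
$$

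*If $M\ge16C_*^2N^2$, all bits are correct after a time $O(\log N)$, and the solution converges to an equilibrium.*

**Theorem 3.** *Let $\alpha>1/2$ and $p=\lfloor\alpha N\rfloor$, and fix any $a,\beta,b,\eta,\lambda,g$ as above. There is $C_*$ such that, if $M\ge C_*\sqrt N$, then with probability tending to one every solution has $\operatorname{err}^1(t)\ge1$ at arbitrarily large times.*

Thus the error-free capacity of this family, under a strong drive, is $\alpha_c=1/2$. Taking $\lambda$ large in Theorem 2 puts the retrieved phases arbitrarily close to the stored ones.

Through Sec. VI we assume $\alpha<1/2$. The constants $c,C$ then depend only on $\alpha$, as do the numbers $a,\beta$ chosen in Sec. IV. We take $b$ large in terms of $\alpha$, and set $\eta=b^{-5/4}$. The constant $C_*$ may also depend on $b,\lambda,g$, but not on $M$ or $N$. The symbol $\mathcal R$ denotes a remainder of the form $C_*N/\sqrt M$. Constants may change from line to line, and $\delta$ and $M_0$ are chosen last.

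Let $\chi$ be the continuous function that equals $e^{\lambda\psi}$ on $I$, satisfies $\chi(\psi+\pi)=-\chi(\psi)$, and is affine on the gaps. Put

$$
x_i=\chi(\psi_i),\qquad r_i=-x_i,\qquad v=Kx-\mathbf 1 .
$$

Let $E(t)$ be the set of oscillators on the wrong arc $I+\pi$, and $T(t)$ the set of those in the gaps. If $i$ and $j$ both lie on arcs, (7) gives $\chi'(\psi_i)g(\psi_i-\psi_j)=x_j$. Hence

$$
\begin{aligned}
\dot x_i&=-v_i-h'(x_i)+\varrho_i &&(\psi_i\in I),\\
\dot r_i&=2+v_i-h'(r_i)-\varrho_i &&(i\in E).
\end{aligned} \tag{10}
$$

These equations define the correction $\varrho_i$, and we set $\varrho_i=0$ on $T$. When $v$ is small, a wrong oscillator climbs to $r_i=b$ and then slips quickly to the correct arc.

**Lemma 1.** *Suppose $\|X\|\le2$. On any time interval of length at most $b^3$ we have $\int|T|\le C_*N/M$ and*

$$
\int\Big(\|\varrho\|_1+\sum_{|x_i|<b}\varrho_i^2+\sum_{i\in T}|v_i|\Big)\le\mathcal R .
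$$

*The total distance that the oscillators travel backwards inside the gaps is also at most $\mathcal R$.*

*Proof.* Expanding $g$ in its absolutely convergent Fourier series shows that, for every set $A$,

$$
\Big\|\Big(\sum_{j\in A}K_{ij}g(\psi_i-\psi_j)\Big)_i\Big\|\le C_*\sqrt{|A|}. \tag{11}
$$

In particular, the coupling term $u_i=\sum_jK_{ij}g(\psi_i-\psi_j)$ has $\|u\|\le C_*\sqrt N$. Clearly $\|v\|\le C_*\sqrt N$ as well.

Choose a $\pi$-periodic Lipschitz function $\Theta$ with slope $1$ on the gaps, slope $0$ on the parts of the arcs where $|x|\le2a$, and constant negative slope elsewhere. Where the slope is negative, $f$ is bounded independently of $M$. Therefore

$$
\frac d{dt}\sum_i\Theta(\psi_i)\ge M|T|/\lambda-C_*N ,
$$

which proves the first bound.

By (11), the oscillators in $T$ contribute to $\varrho$ a vector of norm at most $C_*\sqrt{|T|}$. The only other contribution comes from an oscillator resting at $|x_i|=b$ with the upper value of $f$. It has $u_i=f\ge M/\lambda$, and adds at most $C_*u_i^2/M$ to $|\varrho_i|$. Finally, the backward speed in a gap is at most $|u_i|$. The remaining bounds follow by Cauchy–Schwarz. ∎

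## IV. Equilibrium states without cross-talk

Let $P$ be the orthogonal projection onto the range of $X$, and put

$$
\mathcal B=[3a,\beta]^N,\qquad \mathcal M=\{y\in\mathcal B:Ky=\mathbf 1\}.
$$

By (10), each point of $\mathcal M$ gives an error-free equilibrium.

We use the following theorem of Oymak and Tropp [17, Eq. (1.3) and Theorem 9.1]. Let $\Xi$ be a $k\times N$ matrix of independent signs, with $k/N$ tending to a positive limit. Let $\Omega$ be a compact convex subset of a centered ball of radius $O(\sqrt N)$. Then, in probability,

$$
\min_{x\in\Omega}\|\Xi x\|=\Big(\mathbb E\min_{x\in\Omega}\big[\sqrt k\,\|x\|+Z\cdot x\big]\Big)_++o(N), \tag{12}
$$

where $Z$ is a standard Gaussian vector. We apply it to $\Xi=(\xi_i^1\xi_i^\nu)_{\nu\ge2,\,i}$.

**Lemma 2.** *One can choose $a,\beta$ so that, for each fixed sufficiently small $\epsilon$, the following hold for all patterns with probability tending to one.*

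- *(a) The singular values of $X$ lie in $[1/4,2]$.*
- *(b) $\|P_{SS}-\alpha\,\mathrm{Id}\|\le\epsilon$ whenever $|S|\le\epsilon^3N$.*
- *(c) $\|v\|\le C\|v\|_1/\sqrt N$ for every $v$ in the range of $X$.*
- *(d) There is $x^*\in[4a,\beta-a]^N$ with $Kx^*=\mathbf 1$.*
- *(e) $\operatorname{dist}(x,\mathcal M)\le C\big(\|Kx-\mathbf 1\|+\operatorname{dist}(x,\mathcal B)\big)$ for all $x\in\mathbb R^N$.*

*Proof.* Properties (a)–(c) do not depend on which pattern is labeled 1. Property (a) follows from the Bai–Yin theorem [18], by which the extreme singular values tend to $1\pm\sqrt\alpha$.

(b) Fix a unit vector $z$. Let $\Pi_k$ project onto the orthogonal complement of $\xi^1,\dots,\xi^k$, and put

$$
A_k=\|\Pi_kz\|^2,\qquad W_k=(\xi^k\cdot\Pi_{k-1}z)^2,\qquad N_k=\|\Pi_{k-1}\xi^k\|^2 .
$$

Then $A_k=A_{k-1}-W_k/N_k$. By the Hanson–Wright inequality [16], applied successively, $|N_k-(N-k+1)|\le\epsilon'N$ for all $k\le p$, except with probability $2pe^{-c\epsilon'^2N}$. In that case

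$$
\frac{A_k}{N-k}-\frac{A_{k-1}}{N-k+1}=\frac{A_{k-1}-W_k}{(N-k)(N-k+1)}+O\Big(\frac{\epsilon'W_k}{N^2}\Big).
$$

Given the earlier patterns, $W_k$ has mean $A_{k-1}\le1$ and bounded subexponential norm. Summing, and using Bernstein's inequality for martingales, gives $A_p=1-\alpha+O(\epsilon')$ except with probability $CNe^{-c\epsilon'^2N}$.

Take $\epsilon'$ to be a small multiple of $\epsilon$. The unit spheres of the coordinate subspaces of dimension $\lfloor\epsilon^3N\rfloor$ have $1/4$-nets with at most $(9e/\epsilon^3)^{\epsilon^3N}$ points in total. A union bound proves (b).

(c) This is the argument behind Kashin representations [19]. Use (b) with a value of $\epsilon$ depending only on $\alpha$, and let $S$ index the $\lfloor\epsilon^3N\rfloor$ largest $|v_i|$. Then $\|v\|^2\le(\alpha+\epsilon)\|v\|^2+\|v\|_1^2/|S|$, which gives (c).

By (a) and (c), the support function of $K[-1,1]^N$ satisfies $\|Kz\|_1\ge c\sqrt N\|z\|$ on the range of $X$. Hence every $v$ in that range can be written as

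$$
v=Kw,\qquad \|w\|_\infty\le C\|v\|/\sqrt N . \tag{13}
$$

(d) Apply (12) to $\Omega=[1,\beta_0]^N$, with the test vector $x_i=\min\{\beta_0,1+\sqrt{\beta_0}(Z_i)_-\}$. The expected bracket, divided by $N\sqrt{\beta_0}$, tends to $\sqrt{\alpha/2}-1/2<0$ as $N\to\infty$ and then $\beta_0\to\infty$. So $\min_\Omega\|\Xi x\|=o(N)$ in probability for some fixed $\beta_0$.

To treat all patterns, we need a smaller failure probability. For fixed $\epsilon'>0$, the matrices with $\min_\Omega\|\Xi x\|\le\epsilon'N$ and $\|\Xi\|\le C\sqrt N$ have probability at least $1/2$. By the bounded differences inequality, with probability $1-e^{-c(\epsilon')N}$ the matrix $\Xi$ differs from one of them in at most $\epsilon'^2N$ columns. It also has norm at most $C\sqrt N$, except with exponentially small probability. Then $\min_\Omega\|\Xi x\|\le C\epsilon'N$.

Divide a minimizer by the mean of its coordinates. This gives $x\in[1/\beta_0,\beta_0]^N$ with $\|Kx-\mathbf 1\|\le C\epsilon'\sqrt N$. For small $\epsilon'$, a correction by (13) proves (d) with $a=1/(8\beta_0)$ and $\beta=\beta_0+1$.

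(e) We use Robinson's argument [20]. It suffices to treat $x\in\mathcal B$ with $Kx\ne\mathbf 1$. Write $Kx-\mathbf 1=Kw$ as in (13), and put $s=\|w\|_\infty/(a+\|w\|_\infty)$. The point $(1-s)(x-w)+sx^*$ lies in $\mathcal M$, and its distance from $x$ is at most $s\beta\sqrt N\le C\|Kx-\mathbf 1\|$. ∎

From now on we work on the event of Lemma 2 with $\epsilon=\sqrt\eta$.

## V. Approach to the equilibrium states

A binary cue is at a macroscopic distance from $\mathcal M$. We must show that few oscillators slip while this distance is covered. Define

$$
m(y)=X^Ty-\sqrt Ne_1,\qquad H(y)=\tfrac12\|m(y)\|^2+\sum_ih(y_i),
$$

and let $y(t)$ solve $\dot y=-\nabla H(y)$ with $y(0)=\mathbf 1$. This is the first equation of (10), with $\varrho=0$, extended to all of $\mathbb R^N$.

For $x'\in[3a,\beta]$ we have $(x-x')h'(x)\ge\eta\operatorname{dist}(x,[3a,\beta])^2$. Lemma 2(e) therefore gives

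$$
\tfrac12\frac d{dt}\operatorname{dist}(y,\mathcal M)^2\le-\|m(y)\|^2-\eta\operatorname{dist}(y,\mathcal B)^2\le-c\eta\operatorname{dist}(y,\mathcal M)^2 .
$$

At the time $t_1=b^{3/2}$ we obtain

$$
\operatorname{dist}(y(t_1),\mathcal M)^2\le CNe^{-cb^{1/4}}. \tag{14}
$$

**Lemma 3.** *With probability tending to one, for all patterns,*

$$
\Phi:=\Big(\frac1N\sum_i\big(\max_{t\le t_1}|y_i(t)|-b/4\big)_+^2\Big)^{1/2}\le e^{-b^{7/4}} .
$$

*Proof.* We use a cavity argument. Fix $i$. Let $\tilde y$ be the gradient flow of $\tilde H=H-h(0)$ within the hyperplane $y_i=0$, started at $\mathbf 1-e_i$. Put $\tilde m=m(\tilde y)$ and $\tilde v=X\tilde m$. The curve $\tilde m$ does not depend on row $i$ of $X$, and $|\tilde v_i|\le\|\tilde m\|$.

On the event $\mathcal G$ of Lemma 2,

$$
-(\tilde y-x^*)\cdot\dot{\tilde y}=\|\tilde m\|^2+x_i^*\tilde v_i+\sum_{j\ne i}(\tilde y_j-x_j^*)h'(\tilde y_j). \tag{15}
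$$

Each term of the sum is at least $\max\{h(\tilde y_j),a|h'(\tilde y_j)|\}$. The right side is thus at least $\tilde H-\beta^2/2$. For $t\le2t_1$ and large $N$, it follows that $\|\tilde y-x^*\|^2\le CN$ and $\tilde H(\tilde y(t))\le CN/(1+t)$.

Since $\int_t^{2t}\|\dot{\tilde y}\|\le\sqrt{t\tilde H(\tilde y(t))}$, summing over $[0,1]$ and dyadic intervals gives $\int_0^{t_1}\|\dot{\tilde y}\|\le C\sqrt N\log b$.

Equation (15) also bounds $\sum_{j\ne i}|h'(\tilde y_j)|$, and hence $\|\tilde v\|_1$, by $C\sqrt N\|\dot{\tilde y}\|+C\|\tilde m\|$. By Lemma 2(a,c), $\|\tilde m\|\le C\|\dot{\tilde y}\|$. Thus $\mathcal G$ implies

$$
\int_0^{t_1}\|\tilde m\|\le C\sqrt N\log b. \tag{16}
$$

Put $w=y-\tilde y-e_i$, so that $w(0)=0$. Since $h'$ is nondecreasing and $h'(1)=0$,

$$
\tfrac12\frac d{dt}\|w\|^2\le-w\cdot K(w+e_i)-w_i\tilde v_i\le\tfrac14+\|w\|\,|\tilde v_i| .
$$

Hence $\max_{t\le t_1}|y_i|\le1+\sqrt{t_1}+\int_0^{t_1}|\tilde v_i|$.

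The event (16) is independent of row $i$. Conditionally on the other rows, on that event, the last integral has subgaussian norm at most $C\log b$. Averaging over $i$,

$$
\mathbb E[\Phi^2;\mathcal G]\le e^{-cb^2/\log^2b}. \tag{17}
$$

It remains to prove concentration. Reverse one entry $X_{i\nu}$ with $\nu\ge2$, and mark the resulting quantities with primes. Then $\|(K'-K)y\|\le2(|y_i|+|m_\nu(y)|)/\sqrt N$. Convexity gives

$$
\|y(t)-y'(t)\|\le\int_0^t\|(K'-K)y\|,\qquad 
\max_{t\le t_1}|y_j-y_j'|\le\int_0^{t_1}|(Ky-K'y')_j| .
$$

Moreover, $H(y(t))\le H(\mathbf 1)\le N\|X\|^2/2$ and $\|y(t)-\mathbf 1\|^2\le tH(\mathbf 1)$. These bounds hold for every $X$, and they yield

$$
\Sigma:=\sum_{i,\nu}(\Phi-\Phi')^2\le\frac{C_*(1+\|X\|)^4}{N^2}\int_0^{t_1}\big(p\|y\|^2+N\|m(y)\|^2\big)\le\frac{C_*(1+\|X\|)^6}{N}.
$$

The moment inequality of [21] states that $\mathbb E(\Phi-\mathbb E\Phi)^4\le C\,\mathbb E\Sigma^2$, and here this is $O(N^{-2})$. By (17), the median of $\Phi$ is at most $\frac13e^{-b^{7/4}}$. The asserted bound therefore fails with probability $O(N^{-2})$ for each pattern. A union bound finishes the proof. ∎

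We measure the distance from the retrieved states by

$$
D(t)=\operatorname{dist}(x(t),\mathcal M)^2+b^2\,\#\{i:\psi_i(t)\notin I\}.
$$

**Lemma 4.** *If $\|\psi(0)\|^2\le\delta N$, then $D(t_1)\le b^{-10}N$.*

*Proof.* Call $\{\psi\in I:2a<\chi(\psi)<b\}$ the *core*. Let $A(t)$ consist of the oscillators that have $\max_{s\le t_1}|y_i(s)|>b/2$, or start outside the core, or have reached an end of $I$ by time $t$. Put $d=x-y$ and

$$
W=\tfrac12\|d_{A^c}\|^2+\tfrac18b^2|A| .
$$

Then $W(0)\le CN\Phi^2+C_*\delta N$ and $\|d_A\|^2\le CW+CN\Phi^2$. While $A$ is constant, (10) and the monotonicity of $h'$ give

$$
\dot W\le-d_{A^c}\cdot Kd+2b\|\varrho\|_1\le\|d_A\|^2+2b\|\varrho\|_1 .
$$

An oscillator that joins $A$ at $x_i=b$ has $d_i\ge b/2$, so it does not increase $W$. One that joins at $x_i=a$ has descended from $2a$, and along the way

$$
\tfrac12\frac d{dt}(2a-x_i)_+^2\le\frac{(|v_i|+|\varrho_i|)^2}{4M}.
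$$

There are therefore at most $\mathcal R$ such oscillators. Gronwall's inequality gives

$$
W(t_1)\le e^{Cb^{3/2}}\big(CN\Phi^2+C_*\delta N+\mathcal R\big).
$$

Now use Lemma 3 and (14). Choose $b$ large, and then $\delta$ small and $M_0$ large. ∎

## VI. Correction of errors by phase slips

A wrong oscillator disturbs the others and may cause new errors. We show that this chain reaction dies out. In terms of half the squared distance to an equilibrium, the two slips that create and remove an error release about $b^2$. Between them, the wrong oscillator climbs at speed about $2(1-\alpha)$ and injects about $b^2/[2(1-\alpha)]$. The balance is favorable when $\alpha<1/2$.

**Lemma 5.** *Let $\tau=b^3$ and suppose $D(t_0)\le b^{-10}N$. Then at most $Cb^6D(t_0)+\mathcal R$ oscillators are ever outside the core during $[t_0,t_0+\tau]$. Moreover, $D(t)\le\frac12D(t_0)+\mathcal R$ for some $t\in[t_0+\tau/2,t_0+\tau]$.*

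*Proof.* Take $t_0=0$ and write $D_0=D(0)$. Let $y$ now denote the point of $\mathcal M$ nearest to $x(0)$. Put $d=x-y$ and $q=Pd$, so that $v=Kd$. Define the dissipation

$$
\Lambda=d\cdot Kd+\eta\sum_{\psi_i\in I}\operatorname{dist}(x_i,[3a,\beta])^2 .
$$

Then $\|q\|^2+\|v\|^2\le C\Lambda$. Let $\tau'\le\tau$ be maximal such that $\|d\|^2\le b^{-9}N$ on $[0,\tau']$.

*Step 1: a slow variable.* Let $S$ be the set of oscillators that are outside the core at some time in $[0,\tau']$. Each of them starts outside $I$, or has $|d_i(0)|\ge a/2$, or moves by $a/2$ inside the core. In the core, $|\dot x_i|\le|v_i|+|d_i|+|\varrho_i|$. By Cauchy–Schwarz,

$$
|S|\le CD_0+C\tau^2\max_{[0,\tau']}\|d\|^2+\mathcal R\le b^{-2}N\le\eta^{3/2}N . \tag{18}
$$

By Lemma 2(b), the constant matrix $\Gamma=\alpha P_{SS}^{-1}$ satisfies $\|\Gamma-\mathrm{Id}\|\le C\sqrt\eta$.

Put $\tilde q=\Gamma q_S$ and $z=\dot x+v$. Since $\dot q=Pz-v$,

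$$
\frac d{dt}(\tilde q-x_S)=-(1-\alpha)z_S+\zeta,\qquad 
\zeta=(\mathrm{Id}-\Gamma)v_S+\Gamma P_{SS^c}z_{S^c}. \tag{19}
$$

Outside $S$ we have $|z_i|\le\eta\operatorname{dist}(x_i,[3a,\beta])+|\varrho_i|$. Hence, for $t\le\tau'$,

$$
\int_0^t\|\zeta\|^2\le C\eta\int_0^t\Lambda+\mathcal R. \tag{20}
$$

*Step 2: energy balance.* Fix $t\le\tau'$. A *slip* is a complete forward crossing of a gap during $[0,t]$. In each connected component of $\{s\in[0,t]:\psi_i(s)\notin I\}$, consider the set of times spent on the wrong arc. If this compact set is nonempty, we call it a *visit*. Between two times of one visit, every excursion into a gap returns to the point at which it began.

Let $n$ be the number of slips and $k$ the number of visits. By Lemma 1 there are at most $\mathcal R$ backward crossings, so $k\le n+D_0+\mathcal R$.

We integrate $\frac12\frac d{dt}\|d\|^2=-d\cdot Kd+d\cdot z$, treating the three regions separately.

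On the correct arc, $d_iz_i\le-\eta\operatorname{dist}(x_i,[3a,\beta])^2+2b|\varrho_i|$.

In the gaps, the terms $d_iv_i$ contribute at most $\mathcal R$. The terms $d_i\dot x_i$ give the change of $d_i^2/2$ over each excursion:

- A slip gives at most $-b^2/2+Cb$, and a returning excursion gives zero.
- Excursions in progress at time $0$ give at most $2D_0$ in total.
- An excursion that began at $|x_i|=b$ and is unfinished at time $t$ gives at most zero.
- Backward crossings, and unfinished excursions that began at $|x_i|=a$, give at most $\mathcal R$ in total, by Lemma 1.

On the wrong arc,

$$
d_iz_i=(r_i+y_i)\big(2-h'(r_i)-\varrho_i\big)\le2r_i+C+CM(2a-r_i)_++2b|\varrho_i| .
$$

Integrating (10) over the part of a visit $V$ where $r_i<2a$ gives $\int_VM(2a-r_i)_+\le a+\int_V(|v_i|+|\varrho_i|)$. We bound $C|v_i|$ by a constant plus a small multiple of $v_i^2$, and absorb the latter into $\Lambda$.

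Adding the three contributions,

$$
\tfrac12\|d(t)\|^2+\tfrac12\int_0^t\Lambda+\big(\tfrac12b^2-Cb\big)n\le CD_0+\mathcal R+G(t), \tag{21}
$$

where

$$
G(t)=\int_0^t\sum_{i\in E}(2r_i+C_0)
$$

and $C_0\ge1$ depends only on $\alpha$.

*Step 3: the cost of one visit.* Put $\vartheta=3/2-\alpha$ and $\gamma=(1-1/\vartheta)/7$. Since $\alpha<1/2$, we have $1<\vartheta<2(1-\alpha)$.

On the wrong arc, $-z_i\ge2-b^{-1/4}-|\varrho_i|$. There, for large $b$, the $i$th component of the right side of (19) is at least $\vartheta-|\varrho_i|-C\zeta_i^2$. Over a returning excursion, $\int z_i=\int v_i$. So for times $s<s'$ in a visit $V$ of oscillator $i$,

$$
(r_i+\tilde q_i)(s')-(r_i+\tilde q_i)(s)\ge\vartheta\,|V\cap[s,s']|-L_V. \tag{22}
$$

Here $L_V$ is $\int_V(|\varrho_i|+C\zeta_i^2)$ plus the integral of $|v_i|+1+\zeta_i^2$ over the excursions between $\min V$ and $\max V$. By (20) and Lemma 1,

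$$
\sum_VL_V\le C\eta\int_0^t\Lambda+\mathcal R .
$$

Let $V'=\{s\in V:|\tilde q_i(s)|\le\gamma b\}$. Let $r_V$ be the value of $r_i$ at $\max V'$, with $r_V=0$ if $V'$ is empty. For $s\in V'$, (22) gives

$$
0<r_i(s)\le\min\big\{b,\ r_V+2\gamma b+L_V-\vartheta\,|V'\cap[s,t]|\big\}.
$$

Consequently $|V'|\le2b+L_V$, and

$$
\int_{V'}2r_i\le\frac1\vartheta\int_0^{r_V+2\gamma b+L_V}2\min(r,b)\,dr\le\frac{r_V^2}\vartheta+4\gamma b^2+2bL_V .
$$

Also $|V\setminus V'|\le(\gamma b)^{-2}\int_V\tilde q_i^2$. When we sum over the visits, the coefficient of $\int\Lambda$ is at most $C(b\eta+b^{-1})\le1/4$. Thus

$$
G(t)\le\sum_V\Big(\frac{r_V^2}\vartheta+5\gamma b^2\Big)+\tfrac14\int_0^t\Lambda+\mathcal R. \tag{23}
$$

Each term of this sum is at most $b^2$.

*Step 4: paying for the visits.* Call $t$ *calm* if $\|q(t)\|^2\le b^{3/2}|E(t)|$ and $|T(t)|\le N/\sqrt M$. Suppose first that $t$ is calm.

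Call a visit *regular* if it is entered by a slip and either is left by a slip, or contains $t$ and has $|\tilde q_i(t)|\le\gamma b$. Any other visit belongs to a component containing time $0$, involves a backward crossing, ends with its oscillator in a gap at time $t$, or has $|\tilde q_i(t)|>\gamma b$. Since $|E(t)|\le k$, the number of irregular visits is at most

$$
D_0/b^2+\mathcal R+Cb^{-1/2}k .
$$

A regular visit of the first kind accounts for two slips, and hence for $b^2-Cb$, on the left of (21). One of the second kind accounts for one slip and for $d_i(t)^2/2\ge r_V^2/2$. Nothing is counted twice. As $r_V\le b$ and $\vartheta\le2$, in both cases the amount is at least $r_V^2/\vartheta+7\gamma b^2-Cb$. It exceeds the corresponding term of (23) by at least $\gamma b^2$.

For large $b$, (21) and (23) therefore give

$$
\tfrac14\int_0^t\Lambda+\tfrac12\gamma b^2k\le CD_0+\mathcal R .
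$$

Using (23) again, $G(t)\le CD_0+\mathcal R$ at every calm time.

Now let $t\le\tau'$ be arbitrary. Let $t'$ be the supremum of the calm times in $[0,t]$, with $t'=0$ if there are none. By continuity, the last bound holds at $t'$.

At each time in $(t',t]$, either $|E|\le b^{-3/2}\|q\|^2$, in which case $\dot G\le Cb^{-1/2}\Lambda$, or $|T|>N/\sqrt M$. By Lemma 1, the times of the second kind have measure at most $C_*/\sqrt M$. Hence

$$
G(t)\le CD_0+\mathcal R+\tfrac14\int_0^t\Lambda .
$$

Since $G(t)\ge\int_0^t|E|$, inequality (21) gives

$$
\|d(t)\|^2+\int_0^t(\Lambda+|E|)\le CD_0+\mathcal R. \tag{24}
$$

*Step 5: contraction.* The right side of (24) is less than $b^{-9}N$, so $\tau'=\tau$. The first assertion of the lemma follows from (18) and (24).

Lemma 2(e) gives $D\le Cb^2(\Lambda+|E|+|T|)$ at all times. By (24), the average of $D$ over $[\tau/2,\tau]$ is at most $CD_0/b+\mathcal R$. This proves the second assertion. ∎

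*Proof of Theorem 2.* Choose $M_0$ so large that the remainder in Lemma 5 is at most $b^{-10}N/2$. Starting from Lemma 4, we can then apply Lemma 5 repeatedly. We obtain times $t_1<t_2<\cdots$, with increments in $[\tau/2,\tau]$, such that $D(t_k)\le2^{1-k}b^{-10}N+\mathcal R$.

The first assertion of Lemma 5 now bounds the number of oscillators outside the core by the right side of (9), for $t\ge t_1$. For $t<t_1$, the bound follows by enlarging $C_*$.

If $M\ge16C_*^2N^2$, this number is less than one after a time $O(\log N)$. From then on $\varrho=0$, so $x$ follows the gradient flow of the convex function $H$. It therefore converges to a point of $\mathcal M$. ∎

## VII. Breakdown of retrieval above one half

*Proof of Theorem 3.* Here constants may depend on all the fixed parameters, but not on $M$ or $N$. With probability tending to one, $\|X\|\le C$. For $M\ge C_*\sqrt N$, estimate (11) then shows that $\dot\psi_i\ge1$ whenever $f$ takes its value on the gaps.

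A solution that is error-free at all late times must therefore eventually stay in $I^N$, with $\varrho=0$. It follows the gradient flow of $H$, so $H$ has a global minimizer $x\in[a,b]^N$. We show that the probability of this event tends to zero.

The function $H$ is convex and coercive. The vectors $m$ and $v=Xm$ are the same at all its minimizers, and $v_j=-h'(x_j)$. Put

$$
Y=\{j:v_j<-\eta b-1\}.
$$

If $x\in[a,b]^N$, then $v_j\ge-\eta b$ for all $j$.

Outside an event of vanishing probability, a minimizer in $[a,b]^N$ also satisfies

$$
cN\le\sum_{\nu\ge2}m_\nu^2\le\|m\|^2\le CN,\qquad \max_{\nu\ge2}|m_\nu|\le\log N . \tag{25}
$$

The lower bound follows from (12), because $Z\cdot x\ge-\|Z_-\|\,\|x\|$ and $\|Z_-\|^2/N\to1/2<\alpha$. For the last bound, let $\tilde x$ minimize $H-m_\nu^2/2$ over $[a,b]^N$, chosen independently of column $\nu$. Then $|m_\nu(x)|\le|m_\nu(\tilde x)|$, and Hoeffding's inequality applies.

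Let $\mathcal A$ be the event that $\|X\|\le C$, that a minimizer lies in $[a,b]^N$, and that (25) holds. On $\mathcal A$, at least $N/2$ indices have $|v_i|\le C$. Take one of them, resample the random entries of row $i$, and mark the new quantities with primes.

Put $\omega=\sum_\nu X'_{i\nu}m_\nu$, and fix a large $L$. By (25) and the Berry–Esseen theorem, $\omega\in[-2L,-L]$ with conditional probability at least $c_L>0$. Suppose that this happens.

Subtract the two stationarity equations and take the inner product with $x'-x$. Since $X'^T(x'-x)$ differs from $m'-m$ by a vector of bounded norm, we find

$$
\|m'-m\|^2+(x_i'-x_i)\big(h'(x_i')-h'(x_i)\big)\le C\|m'-m\|+(x_i'-x_i)(v_i-\omega). \tag{26}
$$

The second term on the left is at least $\eta|x_i'-x_i|(|x_i'-x_i|-\beta)$. Hence $\|m'-m\|\le C_L$. It follows that $\|v'-v\|\le C_L$ and $|Y'|\le C_L$.

We claim that $i\in Y'$. Otherwise $h'(x_i')\le\eta b+1$, so $x_i'\le C$. As $0<v_i-\omega\le3L$, inequality (26) gives $\|m'-m\|\le C\sqrt L$. Then $v_i'\le-L+C\sqrt L<-\eta b-1$ for large $L$, a contradiction.

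Since $X'$ has the same distribution as $X$,

$$
\tfrac12c_LN\,\mathbb P(\mathcal A)\le\sum_i\mathbb P\big(i\in Y,\ |Y|\le C_L\big)\le C_L .
$$

Thus $\mathbb P(\mathcal A)\to0$. ∎

## VIII. Conclusion

We have shown that a driven network of identical phase oscillators with the standard Hebb rule can retrieve extensively many patterns without a wrong bit. Lagged sine coupling and a fixed drive suffice at small loading rates, for cues with a fixed offset. A locally exponential coupling function with a strong drive has error-free capacity $1/2$. In both cases the phases move until the overlaps with all other patterns vanish. In the presence of a drive, the coupling function can therefore play the role of a nonmonotonic output function.

The results have several limitations. The drive is discontinuous and is matched exactly to the coupling function. The basins have extensive size, but our constants $\delta$ are small. We have not treated the undriven equation or the particular gapped coupling function of [1]. It remains open whether $N$-independent functions give exactly zero errors at all $\alpha<1/2$, and whether some other pair $(f,g)$ exceeds $1/2$.
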